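\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\sgn}{{\rm sgn}\,}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Monochromatic Errors in the Parametrical Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optical associative memory PNN-1. Its $N$ neurons exchange
pulses at $q$ incommensurate frequencies, and its Hebbian interconnections
perform all four-wave mixing processes allowed by frequency conservation. Let
it store $p=sqN$ random patterns, where $N\to\infty$ first and
$1\ll s\ll q/\ln q$, and let the neurons be updated in parallel. The network
corrects strong random noise. We prove that nevertheless the fraction of
arbitrary errors it corrects is asymptotically only $1/(4s\ln s)$. For errors
chosen without knowledge of the other patterns the threshold is twice as large.
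Just above it, errors of one common frequency make the network lose the pattern
in two steps and forever. No choice of frequencies raises the radius of
attraction above $4/s$. Removing the zero beat from the interconnections makes
it of order one.
\end{abstract}

\section{Introduction}
The Hopfield model (HM) with $N$ neurons stores a number of patterns $p$ of
order $N$ \cite{Ami}. How many errors it corrects depends on how they are
placed. Random errors were treated in \cite{McE}. Arbitrary errors are harder.
Newman \cite{New} showed that the patterns are surrounded by energy barriers.
Koml\'os and Paturi \cite{Kom} proved that any $0.024N$ errors are corrected
when $p<N/(4\ln N)$, and they obtained basins of linear size for small $p/N$.
These results bound the radius of attraction but do not determine it.

Neurons with $q$ states give much larger capacities. The first example was the
Potts-glass network \cite{Kan}; see \cite{Fer} for a rigorous lower bound. An
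optical model, the {\it parametrical neural network} (PNN), was proposed in
\cite{Kry02},\cite{Fon01}. Its states are pulses at frequencies
$\omega_1,\ldots,\omega_q$, and its interconnections act by four-wave mixing
(FWM). Internal noise is suppressed by {\it the principle of incommensurability
of frequencies}, which keeps unwanted mixing products away from the working
frequencies. The original network is called PNN-1. Kryzhanovsky, Litinskii and
Mikaelian \cite{Par},\cite{KLM} also introduced a variant, PNN-2, in which one
of the two remaining FWM-processes is assumed to be absent. Signal-noise
estimates give PNN a gain of order $q^2$ over HM, together with immunity to very
strong noise (see the review \cite{Lit}). In these estimates the errors are
spread evenly over the frequencies.

We ask whether incommensurability also protects the network from errors that
are not spread evenly. It does not, and the loss can be computed exactly. Put
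$$s=\frac p{Nq},\qquad \delta_*=\frac1{4s\ln s}.\eqno(1)$$
Let the patterns be random, let $N\to\infty$ first, and let
$1\ll s\ll q/\ln q$, that is, $Nq\ll p\ll Nq^2/\ln q$. For a given pattern and
parallel dynamics, allowing a residual fraction $q^{-3}$ of errors, we prove the
following.

{\it i)} The radius of attraction of PNN-1, that is, the largest fraction of
errors that is always corrected, is asymptotically $\delta_*$.

{\it ii)} For errors chosen independently of the other patterns the threshold is
asymptotically $2\delta_*$. Suppose that a slightly larger fraction of neurons
is switched to one common frequency. Then from the second step on almost all
neurons are wrong.

{\it iii)} The same network corrects evenly spread random noise of any fixed
level that leaves a positive overlap with the pattern.

For example, when $p=Nq^{3/2}$ and $q$ is large, 90\% of random frequency errors
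are corrected, while a fraction $1.01/(\sqrt q\ln q)$ of monochromatic errors is
fatal. For sequential dynamics we find the radius of attraction up to a factor
of five. We know of no earlier estimate of this radius for PNN.

In Sec.~II we describe the model and estimate its internal noise. In Sec.~III we
prove {\it i)}--{\it iii)}. In Sec.~IV we show that no other set of frequencies
removes the instability, and that a filter does.

{\bf Note.} Union bounds over sets of errors and energy barriers are used here
as in \cite{New},\cite{Kom}. The Lyapunov function for parallel dynamics is that
of \cite{Gol}. Lemma~3 is a Hebbian analog of known results on the largest
submatrix of a Gaussian matrix \cite{Bha},\cite{Gam}. Its proof combines
Slepian's comparison idea with Lindeberg's method in the form of \cite{Cha}.
Incommensurate sets are known in number theory as Sidon sets, and their use
against intermodulation goes back to \cite{Bab}.

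\section{Parametrical neural network}

\subsection{Nonlinear optic formulation}
In the $\mu$th pattern the $i$th neuron emits the pulse
$x_i^{(\mu)}\exp(\imath\omega_{l_i^{(\mu)}}t)$. All the phases
$x_i^{(\mu)}=\pm1$ and indices $l_i^{(\mu)}\in\{1,\ldots,q\}$ are independent
and uniform. By the Hebb rule, an interconnection accumulates the products of
one pulse with the conjugate of the other. Its amplitude at the {\it beat
frequency} $\nu$ is therefore
$$T_{ij}(\nu)=\sum_{\mu=1}^p x_i^{(\mu)}x_j^{(\mu)}\,
{\bf 1}\{\omega_{l_i^{(\mu)}}-\omega_{l_j^{(\mu)}}=\nu\},\quad i\ne j;
\qquad T_{ii}(\nu)=0.\eqno(2)$$
A passing pulse is shifted in frequency by $\nu$ and multiplied by
$T_{ij}(\nu)$. The receiving neuron sums the pulses, selects the working
frequency with the largest amplitude, and adopts that frequency and its phase.

Let $r(\nu)$ be the number of pairs $(l,l')$ with $\omega_l-\omega_{l'}=\nu$,
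and let $g=\max_{\nu\ne0}r(\nu)$. The principle of incommensurability is
equivalent to $g=1$. In this case $\omega_l-\omega_{l'}+\omega_{l''}$ is a
working frequency only if $l'=l''$ or $l'=l$. PNN-1 has both processes, and
PNN-2 has only the first \cite{Par}. We study the network (2) for any $g$, so
that PNN-1 is the case $g=1$. Whatever the frequencies are, $r(0)=q$. This
degeneracy of the {\it zero beat} is the cause of the instability.

\subsection{Vector formalism}
As in \cite{KLM}, a state of the network is $X=({\bf x}_1,\ldots,{\bf x}_N)$,
where ${\bf x}_i=x_i{\bf e}_{l_i}$ and the ${\bf e}_l$ are the basis vectors of
${\rm R}^q$. The interconnection matrices and the local fields are
$$({\bf T}_{ij})_{kl}=T_{ij}(\omega_k-\omega_l),\qquad
{\bf h}_i=\frac1N\sum_j{\bf T}_{ij}{\bf x}_j.\eqno(3)$$
An updated neuron takes a state ${\bf y}\in\{\pm{\bf e}_l\}$ that maximizes
$({\bf y}{\bf h}_i)$. It keeps its state if that is a maximizer; other ties are
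broken by a fixed rule. In {\it parallel} dynamics all neurons are updated at
once, $X(t+1)=F(X(t))$. In {\it sequential} dynamics they are updated one at a
time, in any order in which each occurs infinitely often.

A {\it fragment} $U=({\bf u}_1,\ldots,{\bf u}_N)$ is a state in which some
vectors may be replaced by zero. Its size $|U|$ is the fraction of nonzero
vectors. The sizes $|B|$ of a set of neurons and $|u|$ of a vector
$u\in\{0,\pm1\}^N$ are also fractions of $N$. We write $U_B$ for the restriction
of $U$ to $B$, and $u^l\in\{0,\pm1\}^N$ for the $l$th component of $U$. Further,
$\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, $\|u\|^2=\langle u,u\rangle$ and
$\langle U,V\rangle=\sum_l\langle u^l,v^l\rangle$.

The bilinear form
$Q(U,V)=N^{-2}\sum_{i,j}{\bf u}_i^+{\bf T}_{ij}{\bf v}_j$ is symmetric. Every
sequential change increases $Q(X,X)$, so sequential dynamics ends at a fixed
point of $F$. For $Y=F(X)$ the dynamic rule gives
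$$Q(Y_B,X)\ge Q(U,X)\quad\mbox{for every fragment $U$ supported in $B$}.
\eqno(4)$$
The function $L(X)=\max_YQ(Y,X)=Q(F(X),X)$ does not decrease under parallel
dynamics, since
$$L(F(X))\ge Q(X,F(X))=L(X).\eqno(5)$$

We study the pattern $\Xi=X^{(1)}$. Let $d(X,Y)$ be the fraction of neurons at
which $X$ and $Y$ differ. A neuron is {\it wrong} if its state differs from that
in $\Xi$, and $X^\circ$ is the restriction of $X$ to its wrong neurons. An input
$X(0)$ is called
\begin{itemize}
\item {\it recognized}, if $d(X(t),\Xi)\le q^{-3}$ for all large $t$;
\item {\it monochromatic}, if all its wrong neurons have the same frequency;
\item {\it blind}, if the pair $(X(0),\Xi)$ is independent of the other patterns.
\end{itemize}

The frequencies and $s$ are fixed, $p=\lfloor sqN\rfloor$, and $N\to\infty$. The
symbol $o(1)$ refers to this limit, and ``w.h.p.'' means ``with probability
$1-o(1)$''. W.h.p. each frequency occupies a fraction at most $2/q$ of $\Xi$. We
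fix such a $\Xi$, so that a blind input may be treated as nonrandom. Until
Sec.~IV we fix $\eps\in(0,1/2)$ and assume that
$$K\le s\le\frac q{Kg\ln q},\eqno(6)$$
where $K=K(\eps)$ is sufficiently large. The letter $C$ denotes absolute
constants. The letter $\kappa$ denotes any quantity whose modulus, for large
$N$, is bounded by a function of $K$ and $\eps$ that tends to zero as
$K\to\infty$. Integer parts are omitted.

\subsection{Useful signal and internal noise}
Write $Q=S+W_0+W_1$. The useful signal $S$ is the contribution of $\Xi$. The
other patterns contribute $W_0$ through the zero beat and $W_1$ through the
nonzero beats. Thus
$$W_0(U,V)=\sum_lJ(u^l,v^l),\qquad J(u,v)=\langle u,f(v)\rangle,\qquad
f_i(v)=\frac1N\sum_{j\ne i}\sum_{\mu\ge2}
({\bf x}_i^{(\mu)}{\bf x}_j^{(\mu)})v_j.\eqno(7)$$
For $i<j$, the sums (2) without the term $\mu=1$ are centered and pairwise
uncorrelated. Their variances are at most $Nsr(\nu)/q$. Hence
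$$\begin{array}{c}
N\,\Var J(u,v)\le s\left(\|u\|^2\|v\|^2+\langle u,v\rangle^2\right),\\[1mm]
N\,\Var W_0(U,V)\le2s\sum_l|u^l||v^l|,\qquad
N\,\Var W_1(U,V)\le2(gs/q)|U||V|.\end{array}\eqno(8)$$

We need bounds that hold for exponentially many states at once. By a {\it form}
$Z$ we mean either $J(u,v)$ with real $|u_i|,|v_i|\le2$, or one of $W_0(U,V)$,
$W_1(U,V)$ with fragments $U,V$. Its {\it weight} $w$ is $\|u\|\|v\|$ or
$\sqrt{|U||V|}$, respectively. The first lemma holds for all $s>0$ and $q\ge2$.

\medskip
{\bf Lemma 1.} {\it Consider a nonrandom family of forms. Attach to each of them
numbers $\sigma^2\ge N\,\Var Z$ and $H\ge0$, bounded uniformly in $N$, such that
$\sum e^{-NH}\le e^{o(N)}$. Then w.h.p. all forms of the family satisfy}
$$|Z|\le\sqrt{2\sigma^2H}+\frac{32wH}{\ln q}+o(1).\eqno(9)$$

{\it Proof.} Each of $J$, $W_0$ and $W_0+W_1$ equals $N^{-1}\sum_{\mu\ge2}z_\mu$,
where the $z_\mu$ are independent copies of
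$$z=\frac{({\bf m}{\bf m}')-\E({\bf m}{\bf m}')}N,\qquad
{\bf m}=\sum_iu_ix_i{\bf b}_{\pi_i(l_i)},\qquad
{\bf m}'=\sum_iv_ix_i{\bf b}_{\pi'_i(l_i)}.$$
Here $(x_i,l_i)$ is a random pattern, the ${\bf b}$'s are orthonormal vectors in
${\rm R}^{q^2}$, and the labelings $\pi_i,\pi_i'$ are one-to-one. Indeed, write
${\bf u}_i=u_i{\bf e}_{k_i}$ and take $\pi_i(l)$ to be $l$, $(k_i,l)$ and
$\omega_{k_i}-\omega_l$ in the three cases; define $\pi_i'$ from $V$ in the same
way. The terms with $i=j$ are nonrandom and are removed by the centering. For
$W_1$, the variable $z$ is a difference of two such expressions.

For a vector $(t_1,\ldots,t_q)$ of length $y$ we have
$$\frac1q\sum_l\cosh t_l\le1+\frac{\cosh y-1}q\le e^{y^2/\ln q}.$$
For $y\ge\ln q$ the last step follows from $\cosh y\le e^y$. For $y\le\ln q$ it
follows from $(\cosh y-1)/y^2\le q/(2\ln^2q)$. So the vector
$\hat{\bf m}={\bf m}/(\sqrt N\|u\|)$ satisfies
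$\E e^{({\bf t}\hat{\bf m})}\le e^{|{\bf t}|^2/\ln q}$. Averaging over a Gaussian
${\bf t}$ gives $\E\exp(\frac18|\hat{\bf m}|^2\ln q)\le2^{q^2/2}$. Since
$|({\bf m}{\bf m}')|/N\le w(|\hat{\bf m}|^2+|\hat{\bf m}'|^2)/2$, H\"older's
inequality shows that for every form
$$\E e^{\theta|z|}\le C_q\quad\mbox{if }16\,\theta w\le\ln q,\eqno(10)$$
where $C_q$ depends only on $q$.

Take any sequence of forms and any bounded sequence of $\theta\ge0$ with
$32\,\theta w\le\ln q$. Pass to a subsequence along which $\theta$, $w$ and the
joint covariance of the vectors ${\bf m}/\sqrt N$, ${\bf m}'/\sqrt N$ converge.
By the central limit theorem these vectors have a jointly Gaussian limit. Their
covariance matrices have norms at most $\|u\|^2/q$ and $\|v\|^2/q$. Hence $z$
converges in law to $\sum_k\lambda_k(G_k^2-1)$, where the $G_k$ are independent
standard normal variables and $|\lambda_k|\le2w/q$. By (10), $\Var z$ and
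$\E e^{\pm\theta z}$ converge too. Using
$-\frac12\ln(1-2x)-x\le x^2/(1-2|x|)$, we obtain
$$\ln\E e^{\pm\theta z}\le\frac{\theta^2\,\Var z}{2(1-4\theta w/q)}+o(1).$$
The sequence was arbitrary, so the $o(1)$ is uniform.

Fix $\zeta>0$ and put $c=32w/\ln q+\zeta$. For $0\le\theta<1/c$ we have
$N^{-1}\ln\E e^{\pm\theta NZ}\le\theta^2\sigma^2/(2-2c\theta)+o(1)$. Optimizing
the exponential Chebyshev inequality \cite[Sec.~2.4]{Bou} gives
$${\rm Prob}\left\{|Z|>\sqrt{2\sigma^2(H+\zeta)}+c(H+\zeta)\right\}
\le e^{-N(H+\zeta)+o(N)}.$$
Sum over the family and let $\zeta\to0$ slowly. $\square$

\medskip
Put $\phi(x)=x\ln(44/x)$. This function increases on $[0,2]$, and for each
fixed $x>0$
$$2s\,\phi(x\delta_*)=x/2+\kappa.\eqno(11)$$

{\bf Lemma 2.} {\it W.h.p. all fragments $U,V$ satisfy
$$|W_0(U,V)|\le(1+\kappa)\sum_l\sqrt{2s|u^l||v^l|\,\phi(|u^l|+|v^l|)}+o(1)
\le(1+\kappa)\sqrt{2s|U||V|\,\phi(|U|+|V|)}+o(1).\eqno(12)$$
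Moreover, with $R(\delta)=(\kappa+C\sqrt\delta)\delta$, w.h.p.
$$\left|Q(U,X)-\langle U,\Xi\rangle-W_0(U,X^\circ)\right|\le R(\delta),\qquad
\bigl|Q(\Xi_B,X)-|B|\bigr|\le R(\delta)\eqno(13)$$
for all $\delta\in[q^{-3},1]$ and all $X,U,B$ with
$d(X,\Xi),|U|,|B|\le\delta$.}

{\it Proof.} Let $u,v\in\{0,\pm1\}^N$ have sizes $\alpha,\beta$, and let their
common support have size $\tau$. The union of the supports has size
$m=\alpha+\beta-\tau\ge(\alpha+\beta)/2$. There are at most $(8e/m)^{mN}$ pairs
with a given $m$. So Lemma~1 applies to $J(u,v)$ with
$H=m\ln(44/(\alpha+\beta))$ and $\sigma^2=s(\alpha\beta+\tau^2)$. The identity
$$(\alpha\beta+\tau^2)(\alpha+\beta-\tau)
=\alpha\beta(\alpha+\beta)-\tau(\alpha-\tau)(\beta-\tau)$$
shows that the first term in (9) is at most
$\sqrt{2s\alpha\beta\,\phi(\alpha+\beta)}$. The second term is at most
$C/\sqrt s$ times this number. Summation over $l$ and the Cauchy--Schwarz
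inequality give (12).

Through the term $\mu=1$, each correct neuron $j\ne i$ adds
${\bf x}_i^{(1)}/N$ to ${\bf h}_i$. Each wrong neuron adds a vector of length at
most $1/N$. Hence $|S(U,X)-\langle U,\Xi\rangle|\le(2\delta+1/N)|U|$. Now apply
Lemma~1 to
$$W_1(U,X),\qquad W_0(U,X-X^\circ),\qquad W_0(\Xi_B,X^\circ),$$
with $\delta$ running over multiples of $1/N$. Since $\delta\ge q^{-3}$, we may
take $H=C\delta\ln q$. The fragments $X-X^\circ$ and $\Xi_B$ are restrictions of
$\Xi$, so their components have size at most $2/q$. By (8) we may take
$\sigma^2=4gs\delta/q$. Also $w\le\sqrt\delta$. Thus the three forms are bounded
in modulus by $C\delta\sqrt{gs\ln q/q}+C\delta^{3/2}+o(1)$. With (6) this gives
both parts of (13), the second one by taking $U=\Xi_B$. $\square$

\medskip
So near the pattern the only significant noise is that sent by wrong neurons
through the zero beat. We record two consequences for $d(X,\Xi)\le\delta$. Let
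$B$ be a set of wrong neurons of $Y=F(X)$ with $|B|\le\delta$. Then
$\langle Y_B,\Xi\rangle\le0$, and (4) with $U=\Xi_B$ gives
$$|B|\le W_0(Y_B,X^\circ)+2R(\delta).\eqno(14)$$
Next, if $A$ is the set of wrong neurons of $X$, then
$Q(X,X)-Q(\Xi,\Xi)=Q(X^\circ-\Xi_A,X+\Xi)$. Since
$-|X^\circ|\le\langle X^\circ,\Xi\rangle\le0$, we get
$$-4|X^\circ|-4R(\delta)\le Q(X,X)-Q(\Xi,\Xi)-W_0(X^\circ,X^\circ)
\le-2|X^\circ|+4R(\delta).\eqno(15)$$

\section{Noise immunity of the network}
We consider arbitrary errors first and blind errors second. Each subsection ends
with the theorem proved in it.

\subsection{Arbitrary errors}

\subsubsection{Contraction below $\delta_*$}
Let $q^{-3}\le\delta\le(1-\eps)\delta_*$ and $d(X,\Xi)\le\delta$. By (11),
$2s\phi(2\delta)\le1-\eps+\kappa$. Suppose that $F(X)$ has a set $B$ of wrong
neurons of size $(1-\eps/2)\delta$. Then (12) and (14) give
$$1-\eps/2\le\sqrt{(1-\eps/2)(1-\eps)}+\kappa,$$
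which is false for large $K$. So $F$ maps the ball of radius $\delta$ around
$\Xi$ into the ball of radius $(1-\eps/2)\delta$. Parallel dynamics therefore
recognizes every input within distance $(1-\eps)\delta_*$.

For sequential dynamics we use (15) with $\delta=\delta_*$. By (11) and (12),
$|W_0(X^\circ,X^\circ)|\le(x^{3/2}+\kappa)\delta_*$ when
$|X^\circ|\le x\delta_*$. Hence $Q(X,X)-Q(\Xi,\Xi)$ exceeds $-0.9\delta_*$ in the
ball of radius $\delta_*/5$, and it is less than $-0.94\delta_*$ on the sphere
of radius $0.9\delta_*$. A trajectory that starts in this ball cannot reach this
sphere. It ends at a fixed point inside the sphere. By the contraction property
with $\eps=0.1$, this fixed point is within $q^{-3}$ of $\Xi$.

\subsubsection{A strongly coupled cluster}
For the rest of this subsection put $\delta=(1+\eps)\delta_*$ and
$\lambda=\sqrt{1+\eps}$, so that $4s\delta\ln s=\lambda^2$.

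\medskip
{\bf Lemma 3.} {\it W.h.p. there is a set $A$ of size $\delta$, containing no
neuron whose frequency in $\Xi$ is $\omega_1$, such that its indicator $u$
satisfies}
$$J(u,u)\ge(\lambda-\kappa)\delta.\eqno(16)$$

{\it Proof.} From the admissible neurons form $k=\delta N$ disjoint groups of
$M=\lfloor1/(2\delta)\rfloor$ neurons. Let $A$ run over the $M^k$ sets with one
neuron in each group. As in Lemma~1, $NJ(u,u)=\sum_{\mu\ge2}z_\mu(A)$. If $A$
and $A'$ share $n$ neurons, the covariance of $z_\mu(A)$ and $z_\mu(A')$ is
$2n(n-1)/(qN^2)$.

Let $z'_\mu(A)=\sum_{i\in A}G_{\mu i}$, where the $G_{\mu i}$ are independent
centered normal variables of variance $2(k-1)/(qN^2)$. The covariance is now
$2n(k-1)/(qN^2)$. So $z'_\mu$ has the same variances as $z_\mu$, and its
covariances are at least as large. Put $\theta=\ln^2s$ and
$$\Phi=\frac1{\theta N}\ln\sum_A\exp\Bigl(\theta\sum_{\mu\ge2}z_\mu(A)\Bigr).$$
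Define $\Phi'$ in the same way from the $z'_\mu$.

We replace $z_\mu$ by $z'_\mu$ for one $\mu$ at a time. Let $[\,\cdot\,]$ be the
Gibbs average over $A$ defined by all the other terms. Adding a term $z$ changes
$\theta N\Phi$ by $\psi(\theta)=\ln[e^{\theta z}]$. We have $\E\psi'(0)=0$. By
the comparison of covariances, $\E\psi''(0)=\E([z^2]-[z]^2)$ is at least as
large for $z_\mu$ as for $z'_\mu$. For $0\le t\le\theta$, the derivative
$\psi'''(t)$ is a third central moment, and $1/[e^{tz}]\le[e^{t|z|}]$. Hence
$$|\psi'''(t)|\le8\,[|z|^3e^{t|z|}]\,[e^{t|z|}]\le8\,[|z|^3e^{2\theta|z|}],$$
where the last step uses that increasing functions of $|z|$ are positively
correlated. As $N\to\infty$, the variable $z_\mu(A)$ tends in law to
$\delta(\chi_q^2-q)/q$. Since $\theta\delta=\kappa$, (10) shows that
$\E|z_\mu|^3e^{2\theta|z_\mu|}\le C\delta^3q^{-3/2}$ for large $N$. The same
bound holds for $z'_\mu$. Taylor's formula, summed over $\mu$, gives
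$$\E\Phi\ge\E\Phi'-Cs\theta^2\delta^3=\E\Phi'-\kappa\delta.$$

The sum $\sum_\mu z'_\mu(A)$ is maximized separately in each group, and
$\ln M=(1+\kappa)\ln s$. Therefore
$$\E\Phi'\ge(1-\kappa)\,\delta\sqrt{2s\delta}\,\sqrt{2\ln M}
=(\lambda-\kappa)\delta.$$
Deleting one pattern changes $\Phi$ by $\psi(\theta)/(\theta N)$, and
$\E\psi(\theta)^2\le\E[e^{2\theta|z|}]$ is bounded by (10). The Efron--Stein
inequality \cite[Theorem~3.1]{Bou} bounds $\Var\Phi$ by the sum of the mean
squares of these changes, which is $O(1/N)$. Finally,
$\max_AJ(u,u)\ge\Phi-\delta\ln M/\theta=\Phi-\kappa\delta$. $\square$

\medskip
Inequality (16) uses up almost all the entropy of the choice of $A$. As a
consequence, the field of the cluster is nearly uniform inside it and weak
outside. Precisely, w.h.p.
$$J(u_B,u)\ge\lambda|B|-\kappa\delta,\qquad
J(y,u)\le\frac\lambda{\sqrt2}|y|+\kappa\delta\eqno(17)$$
for all $B\subset A$ and all $y\in\{0,\pm1\}^N$ that vanish on $A$ and have
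$|y|\le\delta$.

For the first inequality put $v=u_B-(|B|/\delta)u$, so that
$\langle v,u\rangle=0$ and $\|v\|^2\le\delta$. Let $0<\tau<1$. Apply Lemma~1 to
$J(u-\tau v,u)$, where $A$ runs over {\it all} sets of size $\delta$ and $B$ over
their subsets. We may take $\sigma^2=s(2+\tau^2)\delta^2$ and
$H=\delta\ln(2e/\delta)$. This gives
$$J(u,u)-\tau J(v,u)\le\lambda\delta(1+\tau^2/4)+\kappa\delta,$$
with $\kappa$ independent of $\tau$. For a set satisfying (16) it follows that
$J(v,u)\ge-(\tau+\kappa/\tau)\delta$. Take $\tau=\sqrt\kappa$ and use (16) once
more.

For the second inequality apply Lemma~1 to $J(u+\sqrt2y,u)$ for all $A$ and $y$.
Now $\sigma^2=2s\delta(\delta+|y|)$ and $H=(\delta+|y|)\ln(3e/\delta)$. The
resulting bound is $\lambda(\delta+|y|)+\kappa\delta$, and we subtract (16).

\subsubsection{The cluster is a trap}
Let $X^*$ be equal to ${\bf e}_1$ on $A$ and to $\Xi$ elsewhere, and let
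$U^*=X^*_A$. Put
$$\gamma=\min(\lambda-1,\,1-\lambda/\sqrt2)>0,\qquad\eta=(\gamma/10)^2.$$
Consider states with $d(X,X^*)\le\eta\delta$ and $d(Y,X^*)=\eta\delta$. Let $B$
be the set where $Y$ differs from $X^*$, and let $B_1=B\cap A$,
$B_2=B\setminus A$. Then $Y-X^*=Y_B-U^*_{B_1}-\Xi_{B_2}$, and (13) gives
$$Q(Y-X^*,X)\le|B_1|-|B_2|+W_0(Y_B-U^*_{B_1},X^\circ)+\kappa\delta.$$
Here $X^\circ-U^*$ is a difference of two fragments of size at most
$\eta\delta$. By (11) and (12), replacing $X^\circ$ by $U^*$ changes the
right-hand side by at most $(4\lambda\eta^{3/2}+\kappa)\delta$. The first
component of $Y_B$ takes only the values $0$ and $-1$ on $B_1$. Hence (17) gives
$$W_0(Y_B-U^*_{B_1},U^*)\le-\lambda|B_1|+\frac\lambda{\sqrt2}|B_2|
+\kappa\delta.$$
Altogether,
$$Q(Y-X^*,X)\le(-\gamma\eta+5\eta^{3/2}+\kappa)\delta<0.\eqno(18)$$

Suppose that $F(X)$ differs from $X^*$ on a set $B$ of size $\eta\delta$. Take
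$Y$ equal to $F(X)$ on $B$ and to $X^*$ elsewhere. Then (18) contradicts (4). So
a parallel trajectory from $X^*$ stays within $\eta\delta$ of $X^*$. A
sequential trajectory does too, because on the sphere $d(Y,X^*)=\eta\delta$
$$Q(Y,Y)-Q(X^*,X^*)=Q(Y-X^*,Y)+Q(Y-X^*,X^*)<0.$$
Since $(1-\eta)\delta>\delta_*$, we have proved the following.

\medskip
{\bf Theorem 1.} {\it For every $\eps\in(0,1/2)$ there is $K$ such that under
condition (6) the following holds w.h.p.

(a) Parallel dynamics recognizes every input with
$d(X(0),\Xi)\le(1-\eps)\delta_*$. Sequential dynamics recognizes every input
with $d(X(0),\Xi)\le\delta_*/5$.

(b) There is a monochromatic input with $d(X(0),\Xi)\le(1+\eps)\delta_*$ such
that, under either dynamics, $d(X(t),\Xi)\ge\delta_*$ for all $t$.}

\subsection{Blind errors}
Finding the cluster requires knowledge of the interconnections. We now show that
this knowledge is worth only a factor of two. Here the dynamics is parallel.

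The heuristic is simple. A monochromatic fraction $\delta$ creates noise of
variance $s\delta$ at its own frequency. This noise captures about
$\exp(-1/(2s\delta))$ of all neurons, which exceeds $\delta$ once $\delta$ is
above roughly $2\delta_*$. The proof must also handle the later steps, when the
state depends on the interconnections.

\subsubsection{Recognition below $2\delta_*$}
Let $X$ be blind with $|X^\circ|\le(2-\eps)\delta_*$. Apply Lemma~1 to $J(u,v)$,
where $v$ is one of the $q$ components of $X^\circ$ and $u\in\{0,\pm1\}^N$ is
arbitrary. Now $H=\phi(|u|)$ is enough, and $\sigma^2=s|u|(|u|+|v|)$. Summing as
in (12), we obtain for all $U$
$$|W_0(U,X^\circ)|\le(1+\kappa)\sqrt{2s|U|(|U|+|X^\circ|)\,\phi(|U|)}+o(1).$$
For $|U|=\eps\delta_*/2$ this is at most $|U|\sqrt{1-\eps/4}+\kappa\delta_*$. So
(14) with $\delta=2\delta_*$ excludes a wrong set of this size. Thus
$d(F(X),\Xi)\le\eps\delta_*/2$, and Theorem~1(a) applies.

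\subsubsection{Evenly spread noise}
Consider the noise of \cite{KLM}. Independently at each neuron, the phase is
reversed with probability $a$, and the frequency is replaced by a uniformly
chosen different one with probability $b$. Let $(1-2a)(1-b)\ge\eps$.

By the law of large numbers, the term $\mu=1$ gives every ${\bf h}_i$ the
component $(1-2a)(1-b)+o(1)$ along ${\bf x}_i^{(1)}$. Its other components are
at most $1/(q-1)+o(1)$ in modulus. Each frequency occupies at most $2/q+o(1)$ of
the input $X$. For $|U|\le\delta=q^{-3}$ we can therefore apply Lemma~1 to
$W_0(U,X)$ and $W_1(U,X)$ with $\sigma^2=5gs\delta/q$ and $H=C\delta\ln q$. Both
forms are at most $\kappa\delta$ in modulus. A wrong set $B$ of size $\delta$ in
$Y=F(X)$ would give $Q(Y_B-\Xi_B,X)\le(-\eps+\kappa)\delta$, contrary to (4).
So $d(F(X),\Xi)\le q^{-3}$, and Theorem~1(a) applies again.

\subsubsection{The field of a monochromatic group}
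The fields $f_i(u)$ in (7) do not depend on the values of the frequencies. The
next lemma needs only $K\le s\le q$.

\medskip
{\bf Lemma 4.} {\it (a) Let $u\in\{0,\pm1\}^N$ be nonrandom, with
$\delta_*\le|u|\le1/2$. W.h.p. the empirical distribution function of the
$f_i(u)$ over the neurons with $u_i=0$ is within $o(1)$ of that of the centered
normal law with variance $s|u|$.

(b) There is $c=c(\eps)>0$ such that w.h.p., for all $u\in\{0,\pm1\}^N$ with
$|u|\ge1/s$, at most $\eps N/2$ neurons have $|f_i(u)|\le c\sqrt{s|u|}$.}

{\it Proof.} Fix $u$. By the symmetry of the phases we may assume that
$u\in\{0,1\}^N$. Then
$$Nf_i(u)=\sum_{\mu\ge2}\left(({\bf x}_i^{(\mu)}{\bf m}_\mu)-u_i\right),\qquad
{\bf m}_\mu=\sum_ju_j{\bf x}_j^{(\mu)}.$$

(a) Condition on the patterns on the support of $u$. The remaining $f_i(u)$ are
independent and identically distributed, with variance
$\sum_\mu|{\bf m}_\mu|^2/(qN^2)$. By Chebyshev's inequality this is $s|u|+o(1)$
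w.h.p. By Hoeffding's inequality, w.h.p. all $|{\bf m}_\mu|\le N^{2/3}$. The
central limit theorem and the law of large numbers give the claim.

(b) Arrange all neurons, except at most two, in pairs $(i,i')$ with
$u_i=u_{i'}$. Put $\Delta=\sqrt{|u|N/q}$ and
$D_\mu=({\bf x}_i^{(\mu)}-{\bf x}_{i'}^{(\mu)},{\bf m}_\mu)$. Given that the two
neurons have different frequencies in the $\mu$th pattern, $D_\mu/\Delta$ is
asymptotically normal with variance 2. Hence
${\rm Prob}\{|D_\mu|\ge\Delta\}\ge0.4$. By Hoeffding's inequality, outside an
event of probability $Ne^{-p/200}=o(3^{-N})$, every pair has at least $p/3$
indices $\mu$ with $|D_\mu|\ge\Delta$.

Now exchange ${\bf x}_i^{(\mu)}$ and ${\bf x}_{i'}^{(\mu)}$ with probability
$1/2$, independently for every pair and every $\mu$. This preserves the law of
the patterns, the vectors ${\bf m}_\mu$ and the numbers $|D_\mu|$. Given the
patterns before the exchange, different pairs are independent, and $Nf_i(u)$ is
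a constant plus $\frac12\sum_\mu\pm D_\mu$ with independent fair signs.

We use Erd\H os's lemma \cite{Erd}: if $n$ coefficients of such a sum are at
least $\Delta/2$ in modulus, then it falls in any open interval of length
$\Delta$ with probability at most $n^{-1/2}$. The interval
$|Nf_i|\le cN\sqrt{s|u|}$ is covered by $2c\sqrt p+3$ such intervals. So for
large $N$ a pair contains a neuron with $|f_i(u)|\le c\sqrt{s|u|}$ with
probability at most $8c$. The probability that this happens for at least
$\eps N/4-1$ pairs is at most $2^N(8c)^{\eps N/4-1}$. For small $c$ this is
$o(3^{-N})$, and we sum over $u$. $\square$

\subsubsection{The first step above $2\delta_*$}
Let $\rho(X)$ be the largest size of a component of $X^\circ$. Put
$\alpha=\eps/20$ and $\delta=s^{\alpha-1}$, and note that $2/q=\kappa\delta$.
Let $X=X(0)$ be blind and monochromatic. Say $X^\circ$ has only the first
component $u$, with $|u|\ge(2+\eps)\delta_*$. We claim that w.h.p.
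$$\rho(X(0))\ge\delta\quad\mbox{or}\quad\rho(X(1))\ge\delta.\eqno(19)$$

Assume that $|u|<\delta$. We have
$$\frac{(1+\alpha)^2}{2s|u|}\le\frac{(1+\alpha)^2}{1+10\alpha}\ln s
\le(1-2\alpha)\ln s.$$
By Lemma~4(a), a fraction at least $3\delta$ of the neurons have
$|f_i(u)|\ge1+\alpha$. Suppose that a set $B$ of them, of size $\delta$, does
not have the frequency $\omega_1$ in $Y=F(X)$. Then $W_0(Y_B,X^\circ)=0$, and
(13) gives $Q(Y_B,X)\le(1+\kappa)\delta$. But for the fragment with
${\bf u}_i=\sgn f_i(u)\,{\bf e}_1$ on $B$, (13) gives
$Q(U,X)\ge(1+\alpha-\kappa)\delta$. This contradicts (4). So a fraction at least
$2\delta$ takes the frequency $\omega_1$. A fraction at most $2/q$ can have this
frequency and be correct, and (19) follows.

\subsubsection{All later steps}
By (13) with $\delta=1$, all $X,U,B$ satisfy $|Q(U,X)-W_0(U,X^\circ)|\le C$ and
$|Q(\Xi_B,X)|\le C$. Since $xy\,\phi(x+y)\le(x+y)^2\phi(y)$, the first bound in
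(12) gives
$$L(X)\le C+C\sqrt{s\,\phi(\rho(X))}.\eqno(20)$$
Conversely, let $\rho(X)\ge1/s$, and let the largest component $u$ of $X^\circ$
be the $l$th one. Use (4) with ${\bf u}_i=\sgn f_i(u)\,{\bf e}_l$ on $B$. By
Lemma~4(b), the state $Y=F(X)$ satisfies
$$Q(Y_B,X)\ge\frac{c\eps}2\sqrt{s\rho(X)}-C\quad\mbox{whenever }|B|\ge\eps.
\eqno(21)$$
In particular, the right-hand side is a lower bound for $L(X)$.

From (19), (21) and (5) we get $L(X(t))\ge\frac12c\eps s^{\alpha/2}-C$ for all
$t\ge1$. For large $K$, (20) then forces $s\rho(X(t))\ge s^{\alpha/2}$ for all
$t\ge1$. Let $B$ be the set of neurons that have the same frequency in
$Y=X(t+1)$ as in $\Xi$. Then $Y_B$ is a difference of two restrictions of $\Xi$,
so $Q(Y_B,X(t))\le C$. By (21), $|B|<\eps$. We have proved the following.

\medskip
{\bf Theorem 2.} {\it For every $\eps\in(0,1/2)$ there is $K$ such that under
condition (6), for parallel dynamics and any blind input, the following holds
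w.h.p.

(a) If $d(X(0),\Xi)\le(2-\eps)\delta_*$, the input is recognized.

(b) If the input is monochromatic and $d(X(0),\Xi)\ge(2+\eps)\delta_*$, then at
every time $t\ge2$ fewer than $\eps N$ neurons have the same frequency as in
$\Xi$.

(c) If the input is obtained by evenly spread noise with $(1-2a)(1-b)\ge\eps$,
it is recognized.}

\section{Other PNN-architectures}

\subsection{Arbitrary frequencies}
Condition (6) excludes strongly commensurate sets, such as equally spaced
frequencies. They do not remove the instability. Assume only that $K\le s\le q$.
Fix a set $A$ of size $4/s$ with indicator $u$. Let $X^\pm$ be equal to
$\pm{\bf e}_1$ on $A$ and to $\Xi$ elsewhere. Let $Y$ be the state with
${\bf y}_i=\sgn f_i(u)\,{\bf e}_1$, where $\sgn0=1$. Then
$$L(X^+)+L(X^-)\ge Q(Y,X^+)+Q(-Y,X^-)=2Q(Y,X^+_A).$$
Only the zero beat enters the last expression, and $\Xi$ contributes at most
$4/s$ in modulus to $Q(Y,X^+_A)$. By Lemma~4(a), w.h.p.
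$$Q(Y,X^+_A)\ge\frac1N\sum_i|f_i(u)|-\frac4s
\ge\Bigl(1-\frac4s\Bigr)\sqrt{\frac8\pi}-\frac4s-o(1)>\frac32.$$
So one of the two inputs has $L>3/2$. If it were recognized, (5) would give
states $X,X'$ within $q^{-3}$ of $\Xi$ with $Q(X',X)>3/2$. But $S(X',X)\le1$.
Lemma~1 with $\sigma^2=2q$ and $H=Cq^{-3}\ln q$ bounds $|W_0|+|W_1|$ by
$C\sqrt{\ln q}/q$ on all such pairs. For large $K$ this is a contradiction.

\medskip
{\bf Theorem 3.} {\it There is an absolute constant $K$ such that for any $q$
distinct frequencies and any $K\le s\le q$, w.h.p. parallel dynamics fails to
recognize at least one of the two blind monochromatic inputs $X^\pm$. Each of
them has at most $4N/s$ errors.}

\medskip
In this range of loads, a radius of attraction $\delta$ therefore requires
$p\le4Nq/\delta$. The gain over HM is then at most of order $q$.

\subsection{PNN with a zero-beat filter}
Suppose that the constant component of every interconnection is blocked, that
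is, $T_{ij}(0)$ is replaced by zero. For $g=1$ the matrix (3) becomes the matrix
of PNN-2 with its diagonal deleted.

The form $W_0$ disappears. The useful signal at a neuron loses only the
contribution of neurons with the same frequency in $\Xi$, which is at most
$2/q$. The proof of (13) did not use the lower bound on $s$. So for $q\ge K$ and
$s\le q/(Kg\ln q)$, relations (13)--(15) hold without the terms $W_0$.

Choose absolute constants $K$ and $\delta_1$ such that $R(\delta)\le\delta/20$
for $q^{-3}\le\delta\le\delta_1$. By (14), $F$ maps the ball of any such radius
$\delta$ into the ball of radius $\delta/10$. By (15), $Q(X,X)-Q(\Xi,\Xi)$ is at
least $-1.2\delta_1$ in the ball of radius $\delta_1/4$, and at most
$-1.8\delta_1$ on the sphere of radius $\delta_1$. As in Sec.~III-A, we obtain
the following with $\delta_0=\delta_1/4$.

\medskip
{\bf Theorem 4.} {\it There are absolute constants $K$ and $\delta_0>0$ with the
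following property. Let $q\ge K$ and $0<s\le q/(Kg\ln q)$. Then w.h.p. the
filtered network recognizes every input with $d(X(0),\Xi)\le\delta_0$, under
both parallel and sequential dynamics.}

\medskip
With incommensurate frequencies and the filter, a radius of order one is thus
kept up to $p$ of order $Nq^2/\ln q$.

\section{Conclusions}
Incommensurability suppresses the noise carried by nonzero beats, and this is
enough against evenly spread errors. It has no effect on the zero beat, through
which errors of one frequency create new errors of the same frequency. For
$Nq\ll p\ll Nq^2/\ln q$ and parallel dynamics, this feedback sets the thresholds
of PNN-1 at $\delta_*$ for arbitrary errors and at $2\delta_*$ for blind ones.
Suppression of the process $l'=l$, which is assumed in PNN-2, is therefore
essential for a device that has to tolerate a stray monochromatic signal.

Two points remain open. For sequential dynamics we have located the radius of
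attraction only between $\delta_*/5$ and $(1+\eps)\delta_*$, and we have not
found the blind threshold. Also, the constant $K$ has not been estimated, so our
formulas are asymptotic and make no claim for a particular value such as
$q=256$.

\end{document}
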